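# Sharp Dimension Dependence in the $1/n^2$ Lower Bound for 1-Layer ReLU Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—One hidden layer of $n$ ReLU nodes cannot approximate a strongly convex function to better than order $1/n^2$. We study how this bound depends on the dimension $d$, the norm, and the domain, with no restriction on the weights. On the unit ball and the unit cube we determine the least $L_p$ error over all $c$-strongly convex targets, up to absolute constants, for all $n$, $d$ and $1\le p\le\infty$. On an arbitrary convex body we prove an $L_2$ lower bound, asymptotic in $n$, for square-integrable targets that are twice differentiable almost everywhere. Every quadratic attains it up to an absolute constant.**

## I. INTRODUCTION

A ReLU layer is affine between the hyperplanes on which its nodes switch, so curvature in the target forces error. Bailey and Telgarsky [1] made this quantitative by counting affine pieces. If the target is $c$-strongly convex on a convex set with the volume of a ball of radius $r$, they show that the uniform error is at least of order $cr^2d^2/(n+d)^2$. They leave the role of $d$ in the constants as a question.

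Piece counting, which is also used in [6], finds one point of large error. The lower bounds of [2]–[5] restrict the network to lines, and [2] and [5] control the average error in this way. For one layer on the unit cube, that method gives order $c/n^2$, with no growth in $d$. Worst-case rates over function classes, as in [7], do not bound the error of each individual target from below.

We prove two lower bounds, together with upper bounds showing when they are sharp. The first concerns the whole distribution of the error. With $\bar p=\min(p,d)$, we find that the least $L_p$ error over $c$-strongly convex targets is, up to absolute constants,

$$c\sqrt{\bar p\,d}\,\min\Big\{\frac{d^2}{n^2},1\Big\}\ \text{ on }[0,1]^d,\qquad c\min\Big\{\frac{\sqrt{\bar p}\,d^{3/2}}{n^2},\frac{\bar p}{d}\Big\}\ \text{ on the unit ball}.$$

For $n\ge d$, the average error on the cube is thus $d^{5/2}$ times what the method of lines detects. At $p=\infty$ we recover the bound of [1] on these two domains and show that its order is optimal.

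The second bound holds as $n\to\infty$ on any convex body. It replaces convexity of the target by twice differentiability almost everywhere. For $c$-strongly convex targets it gives the optimal order $c(\sum_i\sigma_i^{4/5})^{5/2}/n^2$ in $L_2$, where the $\sigma_i^2$ are the covariance eigenvalues of the domain.

## II. SETTING

Let $S\subset\mathbb R^d$ be a convex body and $\nu$ its uniform probability measure. Let $\Sigma$ be the covariance of $\nu$, with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$. A network with $n\ge1$ nodes is

$$h(x)=\ell_0(x)+\sum_{i=1}^n a_i\,\mathrm{ReLU}(\ell_i(x)),\qquad \ell_i(x)=\langle u_i,x\rangle-b_i,$$

where $\ell_0$ is affine, $|u_i|=1$ and $a_i,b_i\in\mathbb R$. This includes the networks of [1]. We call the hyperplanes $\{\ell_i=0\}$, $i\ge1$, *creases*, and write $E_n(f)_p=\inf_h\|f-h\|_{L_p(\nu)}$. A function $f$ is $c$-strongly convex if $f-c|x|^2/2$ is convex. The letters $\kappa$ and $C$ denote positive absolute constants that may change between occurrences. For a symmetric matrix $A$, let $T(A)=\operatorname{tr}|A|^{2/5}$.

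We use five known facts.

- **(F1)** Suppose $S$ is isotropic, meaning that it has centroid $0$ and $\Sigma=I$. Then $S$ contains the unit ball and lies in the ball of radius $d+1$ about $0$ [8]. For $|u|=1$, the marginal $\langle u,x\rangle$ of $\nu$ has density at most $1$, and its $p$th absolute moment is bounded in terms of $p$ alone [9].
- **(F2)** If $\gamma$ is a centered Gaussian measure, $K$ a symmetric convex set and $K'$ a symmetric slab, then $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ [10].
- **(F3)** For independent centered $X_i$ and unit vectors $u_i$, symmetrization and contraction [11, Lemma 6.3, Theorem 4.12] give $\mathbb E\sup_{|\theta|\le1}(\sum_iX_i|\langle u_i,\theta\rangle|)^2\le16\sum_i\mathbb EX_i^2$.
- **(F4)** $T(A+A')\le T(A)+T(A')$ [12].
- **(F5)** A smooth $\varphi$ on the closed unit ball can be interpolated at any $N$ or fewer points by a polynomial of degree less than $N$ whose coefficients are bounded by $C_{N,d}\|\varphi\|_{C^N}$. This is Kergin interpolation [13].

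## III. RANDOM SEGMENT LOWER BOUND

The volumes of the affine pieces cannot give the sharp average error, because on a ball-shaped piece $|x|^2$ is nearly constant on most of the volume. We instead construct a long random segment that avoids all creases and whose midpoint and endpoints are each well spread over $S$. Two ingredients come from discrepancy theory: the use of (F2) to place a Gaussian in a polytope [14], and moving parallel to nearby constraints [15].

**Theorem III.1.** *Let $f$ be $c$-strongly convex on $S$, let $h$ have $n$ nodes, let $k\le d$ be an integer, and let $1\le t\le k$. Then*

$$\nu\Big(|f-h|\ge\kappa c\,\sigma_k^2\min\Big\{\frac{\sqrt{tk}\,k^2}{n^2},\ \omega\Big\}\Big)\ge e^{-Ct}$$

*with $\omega=t^2/d^2$. When $k=d$, one may take $\omega=t$ if $S$ is a ball and $\omega=\sqrt{td}$ if $S$ is a cube.*

The segment is supplied by the following lemma, in which KL denotes relative entropy.

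**Lemma III.2.** *There is an absolute $\kappa_0>0$ with the following property. Let $W$ be convex and $L$-Lipschitz on $\mathbb R^d$, with $e^{-W}$ integrable. Let $U\neq\emptyset$ be an intersection of some, possibly none, of the half-spaces $\{\ell_i>0\}$. Let $z$ have law $\nu_0\propto e^{-W}1_U$, and suppose that $\ell_1(z),\dots,\ell_n(z)$ have densities at most $2$. Let $Y$ be a $k$-dimensional subspace, $1\le t\le k$, and $0<\tau\le\kappa_0\sqrt{t/k}\,(k/n)^2$. Then there is a random $v\in Y$ such that:*

*(a) given $z$, the vector $v$ is symmetric with covariance $\preceq\tau I$, and almost surely $[z-v,z+v]$ meets no crease;*

*(b) $|v|^2\ge\kappa\tau k$ with probability at least $0.9$;*

*(c) $\mathrm{KL}(\mathrm{law}(z+v)\,\|\,\nu_0)\le Ct+\tau L^2/2+\mathbb E[W(z+v)-W(z)]$.*

*Proof.* The conclusions are invariant under dilation. Let $a$ be a small absolute constant, put $\kappa_0=a^2/64$ and $m=ak$, and dilate space by $2n/m$. We may then assume $\tau\le\frac1{16}\sqrt{t/k}$, so that $\tau^2m\le t$, and

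$$\mathbb E\sum_i\varphi(\ell_i(z))\le m\int_{\mathbb R}\varphi\qquad\text{for all measurable }\varphi\ge0.\tag{1}$$

*Construction.* Define

$$\lambda(s)=4\log(1+s^{-2}),\qquad q=1-e^{-\lambda},\qquad w(s)=\frac{1+s^{-4}}{1+s^2}.$$

Since $\lambda'(s)=-8/(s(1+s^2))$, for $1\le j\le4$ and $|y|\le|s|/2$ we have

$$|\lambda^{(j)}(s+y)|\le\frac{C|s|^{-j}}{1+s^2}\le Cw(s).\tag{2}$$

Also $1-q(s)\le s^8$ and $1\le(1+s^2)q(s)\le4$. Hence $q$, $(1-q)s^{-8}$, $(1-q)w$ and $(1-q)w^2/q$ are integrable. Write $q_i=q(\ell_i(z))$ and $w_i=w(\ell_i(z))$.

Given $z$, put each index $i$ into a set $F$ independently with probability $q_i$. Let $P$ be the orthogonal projection onto $Y_F=Y\cap\{u_i:i\in F\}^\perp$. Draw $v$ from $\gamma=N(0,\tau P)$ conditioned on

$$K=\{v\in Y_F:\ |\langle u_i,v\rangle|\le\tau^{1/4}|\ell_i(z)|\text{ for all }i\notin F\}.$$

As $\tau^{1/4}\le1/2$, the segment meets no crease. Write $\mathbb E'$ for expectation given $(F,z)$, and set $\mathbb E'vv^\top=\tau\Gamma$. By (F2), each $|\langle\theta,v\rangle|$ is stochastically no larger than it is under $\gamma$. So $\Gamma\preceq P$, which proves (a). For the same reason, $y_i=\langle u_i,v\rangle$ satisfies $\mathbb E'y_i^2\le\tau$ and $\mathbb E'y_i^4\le3\tau^2$.

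Let $D=-\log\gamma(K)$. A standard normal $g$ satisfies $-\log\mathbb P(|g|\le s)\le Cs^{-8}$ for all $s>0$. Thus (F2) gives $D\le C\tau^2\sum_{i\notin F}\ell_i(z)^{-8}$. By (1),

$$\mathbb ED\le C\tau^2m,\qquad\mathbb E|F|\le Cm,\qquad\mathbb E\sum_{i\notin F}w_i\le Cm.\tag{3}$$

For small $a$, both $D\le k$ and $\dim Y_F\ge k/2$ hold with probability at least $0.95$. In that case the chi-square Chernoff bound shows that $|v|^2\le\delta\tau k$ has conditional probability at most $e^k(2e\delta)^{k/4}$ for small $\delta$. This is below $0.05$ for a small absolute $\delta$, which proves (b).

The number $D$ is the relative entropy of the conditional law of $v$ with respect to $\gamma$. Gaussians maximize entropy at a given covariance. So, if $g_j\in(0,1]$ are the eigenvalues of $\Gamma$ on $Y_F$,

$$D\ge\tfrac12\sum_j(g_j-1-\log g_j)\ge\tfrac14\|P-\Gamma\|^2.\tag{4}$$

Matrix norms in this proof are Frobenius norms.

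*Two moment bounds.* Put

$$V=\sum_{i\notin F}\lambda\circ\ell_i,\quad G=P\nabla V,\quad H=P\nabla^2V(z)P,\quad M=\sup_{\theta\in Y_F,\,|\theta|\le1}\ \sum_{i\notin F}w_i|\langle u_i,\theta\rangle|.$$

Set $X_i=1$ for $i\notin F$ and $X_i=-(1-q_i)/q_i$ for $i\in F$. Given $z$, these variables are independent and centered, with variances $(1-q_i)/q_i$. Because $Pu_i=0$ for $i\in F$, we may add those indices to both sums:

$$H=P\Big(\sum_{i=1}^nX_i\lambda''(\ell_i(z))u_iu_i^\top\Big)P,\qquad M\le\sup_{|\theta|\le1}\sum_{i=1}^nX_iw_i|\langle u_i,\theta\rangle|.$$

Independence, (F3), (2) and (1) now give

$$\mathbb E(\|H\|^2+M^2)\le C\,\mathbb E\sum_i\frac{w_i^2(1-q_i)}{q_i}\le Cm.\tag{5}$$

*Entropy.* The pair $(F,z)$ has density

$$\pi(F,z)\propto e^{-W(z)-V(z)}1_U(z)\prod_{i\in F}q(\ell_i(z)),$$

and the last product is constant along $Y_F$. Let $x=z+v$. Compare the law of $(F,x,v)$ with the law under which $(F,x)\sim\pi$ and then $v\sim N(\tau G(x),\tau P)$. Under the latter, $x\sim\nu_0$. Relative entropy decreases on passing to marginals, so the left side of (c) is at most the expected log-ratio of the two densities:

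$$\mathbb E\Big[D+W(x)-W(z)+\big(V(x)-V(z)-\langle v,G(x)\rangle\big)+\frac\tau2|G(x)|^2\Big].\tag{6}$$

By Taylor's theorem and (2), the term in parentheses is

$$\sum_{i\notin F}\Big(-\tfrac12\lambda''(\ell_i(z))y_i^2-\tfrac13\lambda'''(\ell_i(z))y_i^3+O(w_iy_i^4)\Big).$$

The cubic terms have mean zero. By (4), the quadratic terms have conditional mean

$$-\tfrac\tau2\operatorname{tr}(H\Gamma)\le-\tfrac\tau2\operatorname{tr}H+\tau\|H\|\sqrt D.$$

So (3), (5) and Cauchy–Schwarz yield

$$\mathbb E\big[V(x)-V(z)-\langle v,G(x)\rangle\big]\le-\frac\tau2\mathbb E\operatorname{tr}H+C\tau^2m.\tag{7}$$

Next write $G(x)=G(z)+Hv+\zeta$. Here $\zeta=P\sum_{i\notin F}r_iu_i$ with $|r_i|\le Cy_i^2|\ell_i(z)|^{-3}/(1+\ell_i(z)^2)$. The definition of $K$ gives $|r_i|\le C\sqrt\tau\,w_i$, and we also have $\mathbb E'|r_i|\le C\tau w_i$. The definition of $M$ therefore gives

$$|G(z)|\le CM,\qquad|\zeta|\le C\sqrt\tau M,\qquad|\mathbb E'\zeta|\le C\tau M.$$

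Since $\mathbb E'Hv=0$ and $\mathbb E'|Hv|^2\le\tau\|H\|^2$, expanding the square and using (5) shows that

$$\mathbb E|G(x)|^2\le\mathbb E|G(z)|^2+C\tau m.\tag{8}$$

The terms of first order in $\tau$ now cancel by integration by parts. Fix $F$ and a translate of $Y_F$, and let $\Delta$ be the Laplacian on it. Since $e^{-\lambda}$ vanishes to order eight at $0$, the function $\rho=e^{-V}1_U$ is $C^2$ there, with bounded derivatives. It satisfies $\Delta\rho=(|G|^2-\operatorname{tr}H)\rho$. The function $e^{-W}$ decays exponentially, and convexity gives $\Delta e^{-W}\le L^2e^{-W}$ as distributions. Hence $\int e^{-W}\Delta\rho\le L^2\int e^{-W}\rho$. Averaging over translates and over $F$ gives

$$\mathbb E|G(z)|^2\le\mathbb E\operatorname{tr}H+L^2.\tag{9}$$

Substituting (3) and (7)–(9) into (6) proves (c). □

*Proof of Theorem III.1.* Center $S$ and apply $\Sigma^{-1/2}$ to make it isotropic. Let $Y$ be spanned by the top $k$ eigenvectors of the original $\Sigma$. In the new coordinates, whenever $v\in Y$ and $z\pm v\in S$,

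$$f(z+v)+f(z-v)-2f(z)\ge c\sigma_k^2|v|^2.\tag{10}$$

Let $\eta=\kappa_1\min\{\sqrt{tk}\,k^2/n^2,\omega\}$ for a small absolute $\kappa_1$, and let $\tau=\eta/k$. In each case we apply the lemma so that:

- $\nu_0\le e^t\nu$ on $S$;
- the bound in (c) is at most $Ct$;
- $[z-v,z+v]\subset S$ with probability at least $0.8$.

For the cube, add its $2d$ facets to the creases, which is allowed if $\kappa_1\le\kappa_0/9$. Take $U=\operatorname{int}S$ and $W=\operatorname{dist}(\cdot,S)$. Then $\nu_0=\nu$, $\tau L^2\le1$, and the segment stays in $S$, where $W=0$.

In the other two cases, let $\|\cdot\|_S$ be the gauge of $S$, which is $1$-Lipschitz by (F1). Take

$$U=\mathbb R^d,\qquad r=1-\frac t{2d},\qquad W(x)=22d(\|x\|_S-r)_+.$$

Then $\nu_0$ is a mixture of uniform measures on dilates of $S$ by factors at least $1/2$, so its marginal densities are at most $2$. Since $r^d\ge e^{-t}$, we have $\nu_0\le e^t\nu$ on $S$. Moreover,

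$$\mathbb P(z\notin rS)\le r^{-d}\int_0^\infty d(r+s)^{d-1}e^{-22ds}\,\mathrm ds\le2d\int_0^\infty e^{-20ds}\,\mathrm ds=0.1.$$

Let $\beta=\mathbb E(\|z+v\|_S-\max\{\|z\|_S,r\})_+$. We claim that $\beta\le t/(40d)$ and $\tau L^2\le Ct$.

For general $S$, both claims follow from $\beta\le\mathbb E|v|\le\sqrt\eta$, $L\le22d$ and $\eta\le\kappa_1t^2/d^2$.

For the ball, the radius is $\sqrt{d+2}$, so $L\le22\sqrt d$ and $\tau L^2\le C\eta\le Ct$. With $b=\max\{|z|,r\sqrt{d+2}\}$ we have $|z+v|-b\le(2|\langle z,v\rangle|+|v|^2)/(2b)$. Then (a) gives $\beta\le(\sqrt\eta+\eta)/d\le t/(40d)$.

It follows that $\mathbb E[W(z+v)-W(z)]\le22d\beta\le t$. By Markov's inequality, each of the two events $\{z\in rS,\ z\pm v\notin S\}$ has probability at most $\beta/(1-r)\le0.05$. This establishes the three properties.

With probability at least $0.7$, the segment lies in $S$ and $|v|^2\ge\kappa\eta$. Since $h$ is affine on it, (10) then puts one of $z$, $z+v$, $z-v$ in

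$$A=\{x\in S:|f(x)-h(x)|\ge\kappa c\sigma_k^2\eta/4\}.$$

The law $\mu$ of one of these three points therefore has $\mu(A)\ge1/5$. Consequently

$$Ct\ge\mathrm{KL}(\mu\|\nu_0)\ge\tfrac15\log\frac1{\nu_0(A)}-\log2,$$

and $\nu(A)\ge e^{-t}\nu_0(A)\ge e^{-Ct}$. □

**Corollary III.3.** *Let $f$ be $c$-strongly convex on $S$, let $1\le p\le\infty$, and let $\bar p=\min(p,d)$. Then*

$$E_n(f)_p\ge\kappa c\cdot\begin{cases}\sqrt{\bar pd}\,\min\{d^2/n^2,1\}&\text{if }S=[0,1]^d,\\[2pt]\min\{\sqrt{\bar p}\,d^{3/2}/n^2,\ \bar p/d\}&\text{if $S$ is the unit ball},\\[2pt]n^{-2}\max_{k\le d}\sqrt{\min(p,k)}\,k^{5/2}\sigma_k^2&\text{for any $S$, if }n\ge d^{9/4}.\end{cases}$$

*Proof.* Take $t=\min(p,k)$, so that $e^{-Ct/p}\ge e^{-C}$. In the first two cases take $k=d$, where $\sigma_d^2$ is $1/12$ and $1/(d+2)$ respectively. In the third, $\sqrt{tk}\,k^2/n^2\le t^2/d^2$. □

At $p=\infty$ the third case also recovers [1], up to an absolute constant and for $n\ge d^{9/4}$. Indeed, $\max_kk^3\sigma_k^2\ge(d/e)^3(\det\Sigma)^{1/d}$, and balls minimize $\det\Sigma$ at a given volume.

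## IV. HESSIAN SPECTRUM LOWER BOUND

On a general body, the sharp $L_2$ constant adds up contributions from all the eigenvalues. Asymptotics in terms of the Hessian are familiar for adaptive meshes; see [16] and its references. The obstacle for networks is that nodes with unbounded weights may cancel. We split the error according to the direction of its frequencies, in the spirit of H-measures [17] and of the Radon transform description of networks [18]. Interpolation then transfers this splitting to the nodes.

**Theorem IV.1.** *Suppose $f\in L_2(\nu)$ has a second-order Taylor expansion at almost every point of $S$. Then*

$$\liminf_{n\to\infty}n^2E_n(f)_2\ge\frac1{\sqrt{720}}\Big(\int T\big(\Sigma^{1/2}\nabla^2f\,\Sigma^{1/2}\big)\,d\nu\Big)^{5/2}.$$

We first treat quadratics on the open unit ball $B$. In the next lemma and its proof, integrals, volumes and areas are divided by the volume of $B$.

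**Lemma IV.2.** *Let $R\to\infty$ along a sequence. Let $g_R$ be quadratic polynomials with a common Hessian $Q$, and let $h_R$ be networks whose creases have areas in $B$ summing to $A_R$. If $R^2\|g_R-h_R\|_{L_2(B)}\to\varepsilon<\infty$ and $A_R/R\to\alpha<\infty$, then $T(Q)\le(720\,\varepsilon^2\alpha^4)^{1/5}$.*

*Proof.* Write $g,h$ for $g_R,h_R$, and absorb the affine term of $h$ into $g$. Let $\mu_R$ be the measure on the sphere that assigns to each $u_i$ the area of its crease in $B$, divided by $R$. Along a subsequence, $\mu_R$ converges weakly to a measure $\mu$ of mass $\alpha$. For a function $\chi$ on the sphere, put

$$h^\chi=\sum_i\chi(u_i)a_i\mathrm{ReLU}(\ell_i).$$

*Step 1: an estimate along lines.* Fix a unit vector $v$ and $J>0$, and let $I_x=[x,x+Jv/R]$. Let $[\varphi](x)$ be $R^2$ times the root mean square distance on $I_x$ from $\varphi$ to the affine functions. This is a seminorm in $\varphi$. Let $D$ be a set of points $x$ with $I_x\subset B$. By Fubini, $\int_D[\varphi]^2\le R^4\int_B\varphi^2$. Likewise, the number $k(x)$ of creases with normal in $\operatorname{supp}\chi$ that cross $I_x$ satisfies

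$$\int_Dk\le J\int_{\operatorname{supp}\chi}|\langle u,v\rangle|\,d\mu_R.\tag{11}$$

If a $C^2$ function has $|\varphi''|\ge a$ on $[0,l]$, its squared $L_2$ distance from the affine functions is at least $a^2l^5/720$. To see this, integrate against $(s^2(l-s)^2)''$ and apply Cauchy–Schwarz. Summing over the at most $k+1$ pieces of $I_x$, we find that $|\partial_v^2\varphi|\ge a(x)$ on $I_x$ implies

$$[\varphi-h^\chi](x)\ge\frac{a(x)J^2}{\sqrt{720}\,(k(x)+1)^2}.$$

Hölder's inequality and (11) give

$$\int_Da^{2/5}\le\Big(720\int_D[\varphi-h^\chi]^2\Big)^{1/5}\Big(\int_{\operatorname{supp}\chi}|\langle u,v\rangle|\,d\mu_R+\frac{|D|}J\Big)^{4/5}.\tag{12}$$

*Step 2: polynomial reweighting.* Let $e=(g-h)1_B$. For an even polynomial $\psi$, let $e^\psi$ have Fourier transform $\psi(\xi/|\xi|)\hat e(\xi)$. Put $F^\psi=h^\psi+e^\psi$. By Plancherel, $\|e^\psi\|_2=O(R^{-2})$.

Without changing $\psi$ on the sphere, we may make it homogeneous of some degree $2m\ge4$. Then $\Delta^mh^\psi=\psi(\partial)h$ and $\Delta^me^\psi=\psi(\partial)e$ as distributions. Hence $\Delta^mF^\psi=\psi(\partial)g=0$ in $B$, and $F^\psi$ is smooth there.

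We claim that $\nabla^2F^\psi$ and $\nabla^3F^\psi$ are bounded on compact subsets of $B$, uniformly in $R$. We use the standard interior estimate for solutions of $\Delta^m\varphi=0$:

$$\sup_{B(x,r/2)}|\nabla\varphi|\le C_{m,d}\,r^{-1}\sup_{B(x,r)}|\varphi|.$$

It reduces the claim to second derivatives. On a smaller concentric closed ball, let $\delta(x)$ be the distance to its boundary. Let $x_0$ maximize $\delta(x)^{5d/2}\|\nabla^2F^\psi(x)\|_{\rm op}$; we may assume the maximum is positive. Write $\delta=\delta(x_0)$ and $a=\|\nabla^2F^\psi(x_0)\|_{\rm op}$.

On $B(x_0,\delta/2)$ the Hessian has norm at most $2^{5d/2}a$. By the interior estimate, there are a unit vector $v$ and $b=b(m,d)\in(0,1/8)$ such that $|\partial_v^2F^\psi|\ge a/2$ on $B(x_0,2b\delta)$. Apply (12) with $\varphi=F^\psi$, $\chi=\psi$, $D=B(x_0,b\delta)$ and $J=b\delta R$. Its right side is $O(1)$, so $a^{2/5}\delta^d=O(1)$. This proves the claim.

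Since $h^\psi=F^\psi-e^\psi$, it follows that for fixed $\psi$, $v$, $J$ and compact $D\subset B$,

$$\int_D[h^\psi]^2=O(1).\tag{13}$$

*Step 3: splitting the directions.* Fix $\theta\in(0,1)$. Choose smooth even functions $\chi_1,\dots,\chi_M\ge0$ on the sphere that sum to $1$. We require that $\chi_j$ is supported within $\theta$ of two unit vectors $\pm w_j$, and that $\alpha_j=\mu(\operatorname{supp}\chi_j)$ satisfies $\sum_j\alpha_j\le\alpha+\theta$. Such functions are obtained by mollifying a fine symmetric partition with $\mu$-null boundaries. Extend them to smooth even functions on $\bar B$ with sum $1$.

Complete $w_j$ to an orthonormal basis by $e_2,\dots,e_d$. Let $\mathcal V_j$ consist of the normalizations of $e_i$, $e_i+e_{i'}$ and $e_i\pm\theta w_j$, for $i,i'\ge2$. For $v\in\mathcal V_j$ we have $|\langle u,v\rangle|\le2\theta$ on the spherical support of $\chi_j$. Polarization and (F4) show that every symmetric $X$ satisfies

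$$T(X)\le|w_j^\top Xw_j|^{2/5}+C_d\,\theta^{-2/5}\sum_{v\in\mathcal V_j}|v^\top Xv|^{2/5}.\tag{14}$$

Set $J=M/\theta^2$. Let $D$ consist of those $x\in(1-\theta)B$ for which at most $N$ creases cross $I_x$ in each direction $v\in\bigcup_j(\{w_j\}\cup\mathcal V_j)$. By (11), we can fix $N$ so that $|D|\ge(1-\theta)^d-\theta$ for all large $R$.

Now approximate the $\chi_j$ in $C^{2N}(\bar B)$ by even polynomials $\psi_j$ with sum $1$. Fix $x\in D$ and one of these directions. Apply (F5) to $\psi_j-\chi_j$ at the points $\pm u_i$ belonging to the creases that cross $I_x$, and take the even part of the interpolant. All other nodes are affine on $I_x$, so

$$[h^{\psi_j-\chi_j}](x)\le C_{N,d}\|\psi_j-\chi_j\|_{C^{2N}}\sum_\psi[h^\psi](x),$$

where $\psi$ runs over the monomials of even degree less than $2N$. By (13), this sum is bounded in $L_2(D)$, independently of $R$ and of the $\psi_j$. We can therefore fix the $\psi_j$ so that $\sum_j\psi_j^2\le1+\theta$ on the sphere and

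$$\big\|[h^{\psi_j-\chi_j}]\big\|_{L_2(D)}\le\theta/M\tag{15}$$

for all $j$, all our directions, and all large $R$.

*Step 4: summation.* Put $F_j=F^{\psi_j}$ and $\varepsilon_j=R^2\|e^{\psi_j}\|_2$. Then $\sum_jF_j=g$ on $B$. By Plancherel, $\sum_j\varepsilon_j^2\le(1+\theta)\varepsilon^2+o(1)$.

By Step 2, $\partial_v^2F_j$ varies by $O(1/R)$ on $I_x$. Also $F_j-h^{\chi_j}=e^{\psi_j}+h^{\psi_j-\chi_j}$. So (12) and (15) give

$$\int_D|\partial_v^2F_j|^{2/5}\le\beta_v^{4/5}\big(720(\varepsilon_j+\theta/M)^2\big)^{1/5}(\alpha_j+\theta/M)^{4/5}+o(1),$$

with $\beta_v=1$ for $v=w_j$ and $\beta_v=2\theta$ for $v\in\mathcal V_j$. By (F4), $T(Q)\le\sum_jT(\nabla^2F_j)$. Integrate this over $D$, apply (14), and use Hölder's inequality in $j$. As $R\to\infty$ we obtain

$$\big((1-\theta)^d-\theta\big)T(Q)\le(1+C_d\theta^{2/5})\big(720(\sqrt{1+\theta}\,\varepsilon+\theta)^2\big)^{1/5}(\alpha+2\theta)^{4/5}.$$

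Let $\theta\to0$. □

*Proof of Theorem IV.1.* By an affine change of variables, assume that $S$ is isotropic. Suppose $K>0$ and $\|f-h_n\|_{L_2(\nu)}\le K/n^2$ along a sequence of networks with $n\to\infty$ nodes. For integers $R\ge1$ and balls $B'=B(x,R/n)\subset S$, put

$$\varepsilon_{n,R}(x)^2=\frac{n^4}{\operatorname{vol}B'}\int_{B'}(f-h_n)^2,\qquad\alpha_{n,R}(x)=\frac{\sum_i\operatorname{area}(\{\ell_i=0\}\cap B')}{n\operatorname{vol}B'}.$$

Set both to zero if $B'\not\subset S$. Fubini and the density bound in (F1) give $\int\varepsilon_{n,R}^2\,d\nu\le K^2$ and $\int\alpha_{n,R}\,d\nu\le1$. By Fatou's lemma,

$$\Phi=\liminf_{R\to\infty}\liminf_{n\to\infty}\tfrac15\big(\varepsilon_{n,R}^2/K^2+4\alpha_{n,R}\big)$$

satisfies $\int\Phi\,d\nu\le1$.

Fix an interior point $x$ at which $\Phi$ is finite and $f$ has a second-order expansion. Choose $R\to\infty$ and $n=n(R)$ realizing $\Phi(x)$, with $n(R)$ so large that the Taylor remainder on $B'$ is $o(n^{-2})$. Along a subsequence, $\varepsilon_{n,R}(x)\to\varepsilon$ and $\alpha_{n,R}(x)\to\alpha$. Apply Lemma IV.2 to the networks $y\mapsto(n/R)^2h_n(x+Ry/n)$ and the similarly rescaled Taylor polynomial. With the arithmetic-geometric mean inequality, this gives

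$$T(\nabla^2f(x))\le(720\,\varepsilon^2\alpha^4)^{1/5}\le(720K^2)^{1/5}\Phi(x).$$

Integrating over $x$ finishes the proof. □

**Corollary IV.3.** *If $f\in L_2(\nu)$ is $c$-strongly convex on $S$, then*

$$\liminf_{n\to\infty}n^2E_n(f)_2\ge\frac c{\sqrt{720}}\Big(\sum_{i=1}^d\sigma_i^{4/5}\Big)^{5/2}.$$

*Proof.* By Alexandrov's theorem, $f$ has a second-order expansion almost everywhere. At such points, $\Sigma^{1/2}\nabla^2f\,\Sigma^{1/2}\succeq c\Sigma$. □

Theorem IV.1 also covers the Gaussian example of [1], which is concave on only an exponentially small fraction of the ball.

**Corollary IV.4.** *For $f(x)=e^{-|x|^2}$ on the unit ball with $d\ge2$, we have $\liminf_{n\to\infty} n^2E_n(f)_2\ge\kappa d^{3/2}$.*

*Proof.* The Hessian has $d-1$ eigenvalues of modulus at least $2/e$, and $\Sigma=I/(d+2)$. □

## V. UPPER BOUNDS

As in [1], we sample from an integral representation. We use stratified samples along only $O(d)$ directions.

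**Theorem V.1.** *(i) For all $n$, $d$ and $1\le p\le\infty$, each of the first two bounds in Corollary III.3 is attained, up to an absolute constant, by some $c$-strongly convex $f$.*

*(ii) For any convex body $S$, any quadratic $f$ with Hessian $Q$, any $1\le p<\infty$ and any $n\ge24d^2$,*

$$E_n(f)_p\le C_p\,T(\Sigma^{1/2}Q\Sigma^{1/2})^{5/2}/n^2,$$

*where $C_p$ depends only on $p$.*

*Proof.* Let $\phi_{[a,b]}(s)=\int_a^b(s-r)_+\,dr$. Given an integer $N\ge1$, put $\delta=(b-a)/N$. For $\xi$ uniform on $[0,1]$, define the $(N+2)$-node network

$$\tilde\phi(s)=\delta\sum_{j=0}^{N-1}\big(s-a-(j+\xi)\delta\big)_++(\xi-\tfrac12)\delta\big[(s-a)_+-(s-b)_+\big].$$

The error $\tilde\phi-\phi_{[a,b]}$ vanishes outside $[a,b]$. At a point $s=a+(j+y)\delta$ of $[a,b]$, with $j$ an integer and $0\le y\le1$, it equals

$$\delta^2\big[(y-\xi)_+-y^2/2+(\xi-\tfrac12)y\big].$$

So it is centered and bounded by $\delta^2$. We use independent shifts $\xi$ for different terms. By Hoeffding's inequality, a sum of independent centered variables bounded by $\beta_j$ has $L_p$ norm at most $C\sqrt p\,(\sum\beta_j^2)^{1/2}$. It is also always at most $\sum\beta_j$. We apply these bounds at each $x$ and then fix the shifts by Fubini. In (i) we may take $c=1$.

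*Cube.* Take $f=|x|^2/2=\sum_i\phi_{[0,1]}(x_i)$. For $n\ge3d$, the choice $N=\lfloor n/d\rfloor-2$ gives error at most $C\sqrt{\bar pd}\,d^2/n^2$. For $n<3d$, approximate $f$ by its mean. The coordinates are independent, so the error is at most $C\sqrt{\bar pd}$.

*Ball.* Since $\nu(1-|x|^2>s)\le e^{-ds/2}$, the constant $1/2$ approximates $|x|^2/2$ within $C\bar p/d$. This is the second term of the minimum, and it suffices when $n<6d$.

For $n\ge6d$ we use Kashin's theorem [19]. It provides two orthonormal bases, listed together as $u_1,\dots,u_{2d}$, with $\sum_j|\langle u_j,v\rangle|\ge a\sqrt d\,|v|$ for all $v$, where $a>0$ is absolute. Put $b=4/(a\sqrt d)$ and

$$f(x)=8a^{-2}\sum_{j=1}^{2d}\phi_{[-b,b]}(\langle u_j,x\rangle).$$

For $|x|\le1$, at most $a^2d/8$ indices have $|\langle u_j,x\rangle|\ge b$. By Cauchy–Schwarz, these contribute at most $a\sqrt d\,|v|/2$ to Kashin's sum. The remaining indices therefore satisfy $\sum\langle u_j,v\rangle^2\ge a^2|v|^2/8$. So $f$, which has a Lipschitz gradient, is $1$-strongly convex on the ball. Taking $N=\lfloor n/(2d)\rfloor-2$ gives $\delta^2\le Cd/n^2$, and hence error at most $C\sqrt{\bar p}\,d^{3/2}/n^2$.

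*General $S$.* In suitable isotropic coordinates, $f=\sum_iq_ix_i^2/2$ plus an affine function, where the $q_i$ are the nonzero eigenvalues of $\Sigma^{1/2}Q\Sigma^{1/2}$. Put $\Lambda=\sum_i|q_i|^{2/5}$ and $N_i=n|q_i|^{2/5}/(8\Lambda)$. By (F1), on $S$ we have

$$x_i^2/2=\sum_{l=0}^d\big(\phi_{[l,l+1]}(x_i)+\phi_{[l,l+1]}(-x_i)\big).$$

Use $N=\lceil N_i/(l+1)^2\rceil$ for each of these terms. The number of nodes is at most $(\pi^2/3)(n/8)+6d(d+1)\le n$. The error from coordinate $i$ is bounded by $|q_i|(1+|x_i|)^4/N_i^2$. We may assume $p\ge2$. Minkowski's inequality in $L_{p/2}$ and the moment bound in (F1) then bound the total error by

$$C_p\Big(\sum_iq_i^2/N_i^4\Big)^{1/2}=64C_p\Lambda^{5/2}/n^2.\qquad\square$$

## VI. CONCLUSIONS AND FUTURE WORK

For strongly convex targets on the ball and the cube, we have found the optimal lower bound up to absolute constants, simultaneously in $n$, $d$ and $p$. On every convex body, Corollary IV.3 and Theorem V.1 give the optimal order as $n\to\infty$ for each fixed $2\le p<\infty$, with constants depending only on $p$.

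Some cases remain for general bodies. For $1\le p<2$ and large $n$, our lower and upper bounds differ by a factor of at most $C(1+\log d)^{5/2}$. For $p=\infty$, we have not identified the optimal dependence on $S$. It would also be useful to have a version of Theorem IV.1 that applies once $n$ is polynomial in $d$.
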